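\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator*{\argmax}{argmax}

\begin{document}

\title{A Short Proof of the Monopoly Theorem\\
for Mixed Logit Trial-Offer Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the trial-offer market of Berbeglia, Berbeglia and Van
Hentenryck, in which finitely many consumer segments respond to product
positions and, linearly, to past purchases. Their main theorem says that, under
a static ranking, a product that uniquely maximizes visibility times average
quality almost surely takes the whole market in the limit. We prove this
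theorem, with no added assumption, from one elementary inequality and one
martingale. The martingale adapts a device from the study of reinforced random
walks, and the only outside result needed is that a martingale bounded in $L^2$
converges. For static rankings, the same argument gives the exact growth
exponent of every product that can be sold, even in the presence of ties, and
hence the speed of convergence to a monopoly.
\end{abstract}

\section{Introduction}

When a platform displays its sales figures, early purchases influence later
ones, and the resulting feedback can decide which products succeed
\citep{salganik2006}. Trial-offer markets are a standard model of this feedback
\citep{krumme2012,abeliuk2015,vanhentenryck2016}. A consumer picks a product to
sample on the basis of its appeal, position and popularity, and then buys it
with a probability called its quality.

\citet{berbeglia2021} extended the model to several consumer segments, so that
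trials follow a mixed multinomial logit (MMNL). Their central result, Theorem~2
of their paper, identifies the long-run outcome under a static ranking: if a
single product maximizes visibility times average quality, its market share
tends to one almost surely. Their comparisons of ranking and segmentation
policies rest on this theorem. Its proof passes through a single-segment model
with state-dependent parameters and ultimately relies on stochastic
approximation.

This paper gives a direct proof. Its contributions are the following.
\begin{enumerate}
\item It proves the monopoly theorem in its original generality, allowing
segment-specific appeals, qualities and outside options, as well as zero
qualities and visibilities. No reduction to one segment, comparison of
processes, or urn theorem is used.

\item It shows that, under a static ranking, the sales of each product that can
be sold grow like an explicit power of time. This determines the speed of
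convergence to a monopoly, which \citet{berbeglia2021} left open.

\item It recovers their result that segmenting the quality ranking multiplies
the long-run purchase probability by a factor between $1$ and the number of
segments. Their tie-breaking assumptions are not needed for this, provided that
some product has positive average quality.
\end{enumerate}

\noindent
Section~\ref{sec:literature} discusses earlier proofs and the origin of the
method, and Section~\ref{sec:model} sets up the market.
Section~\ref{sec:ranking} states the convergence results, which
Section~\ref{sec:segmentation} applies to segmentation.
Section~\ref{sec:conclusion} closes with open directions. All proofs are in the
appendix, and the first two form the complete proof of the monopoly theorem.

\section{Related literature}\label{sec:literature}

The single-segment model was proposed by \citet{krumme2012} to describe the
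MusicLab experiment of \citet{salganik2006}. Its convergence to a monopoly is
due to \citet[Theorem~4.3]{vanhentenryck2016}. They identify a two-product
market with a generalized P\'olya urn, apply a stochastic approximation result
of \citet{renlund2010}, and then extend the conclusion to many products.

The only earlier proof for the MMNL model that we know of is that of
\citet{berbeglia2021}. It has four stages. The mixture is rewritten as one
logit whose appeals and qualities depend on the purchase vector. These
functions are bounded once sales are large. The market is compared with one
whose parameters are frozen at their least favorable values. Finally, the
single-segment theorem is applied to the frozen market. The proof below uses
none of these stages, and it proves the single-segment theorem as a special
case.

\citet{maldonado2018} and \citet{zhu2023} study related markets in which trial
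weights are proportional to a power of the market share, the latter with
heterogeneous users. Both rely on stochastic approximation, which
\citet{zhu2023} combine with mirror descent. Neither treats the
segment-specific additive appeals and outside options considered here.

With one segment, the sequence of purchases is a diagonal P\'olya urn. The
growth exponents of such urns are classical and follow from the continuous-time
embedding of \citet{athreya1968}; see \citet[Theorem~3.3]{pemantle2007} and,
for more general feedback, \citet{gottfried2023}. The embedding produces
independent processes because the weight of a color depends only on its own
count. Purchase probabilities in a mixed market do not generally have this
form. Another method, used by \citet{beggs2005} and
\citet[Lemma~3]{berti2010}, first shows that the best color is drawn infinitely
often and then that a ratio of powers of the counts is eventually a
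supermartingale. Our argument needs no such preliminary step or waiting period,
since its martingale is exact from time zero.

The closest technique, and the one we borrow, comes from reinforced random
walks. There one sums the reciprocal weights of successive visits and subtracts
the compensator, which gives a martingale bounded in $L^2$; see
\citet{tarres2004} and \citet[Lemma~1.1 and Proposition~2.3]{tarres2011}. The
latter derives the power law for two-color linear urns from such a martingale.
What this paper adds is the way to apply the device to a mixture. Each purchase
is divided by its actual conditional probability, as in the estimator of
\citet{horvitz1952}, and Lemma~\ref{lem:sandwich} places the resulting sum
between two harmonic sums.

\section{The Model}\label{sec:model}

\paragraph{Motivation}
We use the model and notation of \citet{berbeglia2021}. All consumers see the
same ranking and the same sales figures. Segments may differ in what attracts
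them to a trial, in what they like after trying, and in how readily they leave
without trying anything.

\paragraph{Formalization}
There are $N$ items and $K$ segments, and $[n]$ denotes $\{1,\dots,n\}$. The
positions have visibilities $v_1\ge\dots\ge v_N\ge0$, with $v_1>0$. A ranking
is a permutation $\sigma$ of $[N]$ that puts item $i$ in position $\sigma(i)$.
Segment $k$ has a weight $w_k\ge0$, where $\sum_kw_k=1$, an outside option
$z_k\ge0$, appeals $a_{i,k}>0$, and qualities $q_{i,k}\in[0,1]$.

One consumer arrives in each period $t=0,1,\dots$, and $d_i^t$ counts the
purchases of item $i$ before period $t$. We take $d^0=0$, since initial counts
can be absorbed into the appeals. Independently of the past, the consumer is in
segment $k$ with probability $w_k$. She then tries at most one item, choosing
$i$ with probability
\begin{equation}\label{eq:trial}
p_{i,k}(\sigma,d^t)=
\frac{v_{\sigma(i)}(a_{i,k}+d_i^t)}
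     {z_k+\sum_{j=1}^Nv_{\sigma(j)}(a_{j,k}+d_j^t)},
\end{equation}
and buys it with probability $q_{i,k}$. Given the history $\F_t$ before period
$t$, item $i$ is therefore sold in that period with probability
\begin{equation}\label{eq:purchase}
P_i^t=\sum_{k=1}^Kw_k\,q_{i,k}\,p_{i,k}(\sigma,d^t).
\end{equation}
After the first sale, the market share of item $i$ is
$\phi_i^t=d_i^t/\sum_jd_j^t$.

\section{Ranking Policies}\label{sec:ranking}

\subsection{Static rankings}

A policy is \emph{static} if it shows the same ranking $\sigma$ in every
period. The average quality of item $i$ and its \emph{score} under $\sigma$ are
\[
\bar q_i=\sum_{k=1}^Kw_kq_{i,k}
\qquad\text{and}\qquad
Q_i=v_{\sigma(i)}\bar q_i .
\]
By \eqref{eq:trial} and \eqref{eq:purchase}, an item with score zero is never
sold.

\begin{definition}
The market \emph{goes to a monopoly} for item $i$ if $\phi_i^t\to1$ almost
surely.
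\end{definition}

\begin{definition}
A static ranking is \emph{tie-breaking} if the largest score is positive and is
attained by exactly one item.\footnote{Positivity follows from uniqueness when
$N\ge2$. When $N=1$, it only excludes a market with no sales, in which the
market share is undefined.}
\end{definition}

\noindent
The difficulty with a mixture is that each segment has its own denominator in
\eqref{eq:trial}. These denominators differ only by constants, so we measure
everything against the largest one, $D_t$. Put
\[
a=\min_{i,k}a_{i,k},\qquad
c=\max_k\Big(z_k+\sum_jv_{\sigma(j)}a_{j,k}\Big),\qquad
D_t=c+\sum_jv_{\sigma(j)}d_j^t,
\]
and note that $a$ and $c$ are positive.

\begin{lemma}\label{lem:sandwich}
Under a static ranking, for every item $i$ and period $t$,
\[
Q_i(d_i^t+a)\;\le\;D_tP_i^t\;\le\;Q_id_i^t+c .
\]
\end{lemma}

\noindent
The idea of the main proof is to credit item $i$ with $1/(D_tP_i^t)$ whenever
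it is sold. Every item of positive score then has the same expected credit
$1/D_t$ in period $t$, so all the totals track a common clock
\[
\tau_t=\sum_{s<t}\frac1{D_s}.
\]
By the lemma, the $m$th sale of item $i$ earns about $1/(Q_im)$, so its total
credit is also about $Q_i^{-1}\log d_i^t$. Comparing the two expressions gives
the main result, whose last assertion is Theorem~2 of \citet{berbeglia2021}.

\begin{theorem}\label{thm:monopoly}
Let $\sigma$ be a static ranking in an MMNL market. Almost surely,
$\tau_t\to\infty$ and
\begin{equation}\label{eq:clock}
\log(1+d_i^t)=Q_i\tau_t+O(1)\qquad\text{for all }i\in[N],
\end{equation}
where the implied constant may depend on the realization but not on $t$. In
particular, if $\sigma$ is tie-breaking, the market goes to a monopoly for
\[
i^*=\argmax_{i\in[N]}\;v_{\sigma(i)}\bar q_i .
\]
\end{theorem}

\subsection{Average quality ranking}

An \emph{average quality ranking} is a static ranking that lists the items in
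nonincreasing order of $\bar q_i$. Write $\bar q_{\max}=\max_i\bar q_i$.

\begin{corollary}\label{cor:quality}
Suppose that $\bar q_{\max}>0$ and that an average quality ranking is used.
Then $\sum_iP_i^t\to\bar q_{\max}$ almost surely. If only one item has average
quality $\bar q_{\max}$, the market goes to a monopoly for that item.
\end{corollary}

\subsection{The speed of convergence}

The error term in \eqref{eq:clock} in fact converges. This makes it possible to
replace the clock $\tau_t$ by the number of consumers.

\begin{theorem}\label{thm:rate}
Let $\sigma$ be a static ranking, not necessarily tie-breaking, with
$Q^*=\max_iQ_i>0$. For each item with $Q_i>0$, there is a random variable $W_i$
with values in $(0,\infty)$ such that
\[
\frac{d_i^t}{t^{Q_i/Q^*}}\longrightarrow W_i\qquad\text{almost surely.}
\]
If $\sigma$ is tie-breaking, then $W_{i^*}=\bar q_{i^*}$. If, in addition,
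$N\ge2$ and the second largest score $Q'$ is positive, then
$t^{1-Q'/Q^*}(1-\phi_{i^*}^t)$ almost surely has a finite positive limit.
\end{theorem}

\noindent
Thus appeals and outside options have no effect on the exponents, and items
tied for the best score all keep positive limiting shares. Convergence can be
very slow. If $Q'/Q^*=0.95$, halving the competitors' share asymptotically
requires $2^{20}$ times as many consumers. This is consistent with the
simulations of \citet{berbeglia2021}, which had not reached a monopoly after
$200{,}000$ periods.

\section{Market Segmentation and its Benefits}\label{sec:segmentation}

Suppose now that the firm observes each consumer's segment. It can then show
segment $k$ a static ranking in nonincreasing order of $q_{i,k}$, together with
the sales made to that segment alone. Let $P^t_{SQSSI}$ be the unconditional
probability of a sale in period $t$ under this policy. Let $P^t_{AQGSI}$ be the
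same probability under an average quality ranking with pooled sales figures.
The next statement is Theorem~4 of \citet{berbeglia2021}, with ties allowed.

\begin{corollary}\label{cor:segmentation}
If $\bar q_{\max}>0$, then
\[
\lim_{t\to\infty}\frac{P^t_{SQSSI}}{P^t_{AQGSI}}
=\frac{\sum_kw_k\max_iq_{i,k}}{\bar q_{\max}}\in[1,K].
\]
\end{corollary}

\section{Conclusions and Future Research}\label{sec:conclusion}

Under a static ranking, the logarithm of each item's sales follows a common
clock at a speed equal to the item's score. The monopoly theorem, its rate of
convergence and the value of segmentation all follow from this observation.
Heterogeneity is handled entirely by Lemma~\ref{lem:sandwich}.

That lemma uses the fact that all segments share the same visibilities. If
position bias varied across segments, their denominators would no longer differ
by constants, and the argument would not apply as it stands. Dynamic rankings
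are also outside its scope, because the scores then change over time. It would
be interesting to find a suitable clock in either setting.

\subsection*{Appendix: Proofs}

We use one textbook fact \citep[Section~12.1]{williams1991}: a
square-integrable martingale $(M_t)$ has orthogonal increments, and it
converges almost surely to a finite limit if $\sup_t\E M_t^2<\infty$.

\begin{proof}[Proof of Lemma~\ref{lem:sandwich}]
Let $c_k=z_k+\sum_jv_{\sigma(j)}a_{j,k}$. The denominator of
$p_{i,k}=p_{i,k}(\sigma,d^t)$ is $D_t-(c-c_k)$, so
\[
D_t\,p_{i,k}=v_{\sigma(i)}(d_i^t+a_{i,k})+(c-c_k)\,p_{i,k}.
\]
Since $0\le p_{i,k}\le1$ and $v_{\sigma(i)}a_{i,k}\le c_k\le c$, the right side
lies between $v_{\sigma(i)}(d_i^t+a)$ and $v_{\sigma(i)}d_i^t+c$. Multiply by
$w_kq_{i,k}$, sum over $k$, and use $\bar q_i\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monopoly}]
Since $D_s\le c+v_1s$, we have $\tau_t\to\infty$. An item with $Q_i=0$ is never
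sold and satisfies \eqref{eq:clock} trivially. Fix an item with $Q_i>0$, so that
$P_i^s>0$, and set
\[
X_s=\frac{d_i^{s+1}-d_i^s}{D_sP_i^s},\qquad
M_t=\sum_{s<t}X_s-\tau_t .
\]
Then $\E[X_s\mid\F_s]=1/D_s$, so $(M_t)$ is a martingale. The variable $X_s$ is
zero unless item $i$ is sold in period $s$. For the sale that raises its count
from $m$ to $m+1$, Lemma~\ref{lem:sandwich} gives
\begin{equation}\label{eq:credit}
\frac1{Q_im+c}\le X_s\le\frac1{Q_i(m+a)} .
\end{equation}
There is at most one such sale for each $m$, and therefore
\[
\E M_t^2=\sum_{s<t}\E\operatorname{Var}(X_s\mid\F_s)
\le\E\sum_{s<t}X_s^2
\le\sum_{m=0}^\infty\frac1{Q_i^2(m+a)^2}<\infty .
\]
Hence $M_t$ converges almost surely. Now sum \eqref{eq:credit} over
$m=0,\dots,d_i^t-1$. Both bounds become harmonic sums equal to
$Q_i^{-1}\log(1+d_i^t)+O(1)$, so almost surely
\[
Q_i^{-1}\log(1+d_i^t)+O(1)=\sum_{s<t}X_s=\tau_t+M_t=\tau_t+O(1),
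\]
which is \eqref{eq:clock}.

If $\sigma$ is tie-breaking, \eqref{eq:clock} shows that $d_{i^*}^t\to\infty$
and that, for every $j\ne i^*$,
\[
\frac{1+d_j^t}{1+d_{i^*}^t}=\exp\big(-(Q_{i^*}-Q_j)\tau_t+O(1)\big)\to0 .
\]
Thus $\phi_{i^*}^t\to1$ almost surely.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:quality}]
The largest score is $v_1\bar q_{\max}>0$, and every item attaining it has
visibility $v_1$ and average quality $\bar q_{\max}$. Let $n_t$ be the total
sales of these items before period $t$. By \eqref{eq:clock}, almost surely
$n_t\to\infty$ and every other item has $o(n_t)$ sales.
Lemma~\ref{lem:sandwich} then gives
\[
\sum_iP_i^t=\frac{\sum_iQ_id_i^t+O(1)}{D_t}
=\frac{v_1\bar q_{\max}\,n_t+o(n_t)}{v_1n_t+o(n_t)}\to\bar q_{\max}.
\]
If only one item has average quality $\bar q_{\max}$, the ranking is
tie-breaking and Theorem~\ref{thm:monopoly} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
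All limits below hold almost surely. Fix an item with $Q_i>0$, and let $X_s$
and $M_t$ be as in the proof of Theorem~\ref{thm:monopoly}. Both bounds in
\eqref{eq:credit} equal
\[
Q_i^{-1}\log\frac{m+2}{m+1}+O\big((m+1)^{-2}\big).
\]
The logarithms telescope and the errors are absolutely summable, so
$\sum_{s<t}X_s-Q_i^{-1}\log(1+d_i^t)$ converges. Since $M_t$ converges and
$\tau_t\to\infty$, it follows that
\[
d_i^te^{-Q_i\tau_t}\to L_i\in(0,\infty).
\]
Consequently
\[
D_te^{-Q^*\tau_t}\to L=\sum_{i:\,Q_i=Q^*}v_{\sigma(i)}L_i\in(0,\infty).
\]
In particular $D_t\to\infty$, and so
\[
e^{Q^*\tau_{t+1}}-e^{Q^*\tau_t}
=e^{Q^*\tau_t}\big(e^{Q^*/D_t}-1\big)\to Q^*/L .
\]
Averaging these increments gives $e^{Q^*\tau_t}/t\to Q^*/L$. The first claim
follows with $W_i=L_i(Q^*/L)^{Q_i/Q^*}$.

If $\sigma$ is tie-breaking, then $L=v_{\sigma(i^*)}L_{i^*}$, so
$W_{i^*}=Q^*/v_{\sigma(i^*)}=\bar q_{i^*}$ and $\sum_jd_j^t/t\to\bar q_{i^*}$.
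When $Q'>0$, we conclude that
\[
t^{1-Q'/Q^*}(1-\phi_{i^*}^t)
=\frac{t^{-Q'/Q^*}\sum_{j\ne i^*}d_j^t}{t^{-1}\sum_jd_j^t}
\to\frac1{\bar q_{i^*}}\sum_{j:\,Q_j=Q'}W_j\in(0,\infty). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:segmentation}]
Corollary~\ref{cor:quality} and bounded convergence give
$P^t_{AQGSI}\to\bar q_{\max}$. Under segmentation, a segment $k$ with $w_k>0$
almost surely receives infinitely many consumers. Observed at their arrivals,
it is a single-segment market ranked by quality. Its conditional purchase
probability therefore tends to $\max_iq_{i,k}$ almost surely, by
Corollary~\ref{cor:quality} if this maximum is positive and trivially
otherwise. By bounded convergence again,
\[
P^t_{SQSSI}\to\sum_{k=1}^Kw_k\max_iq_{i,k}.
\]
This sum is at least $\bar q_j$ for every item $j$, and each of its $K$ terms
is at most $\bar q_{\max}$.
\end{proof}

\end{document}
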